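# White Noise Equivalence of Statistical Inverse Problems on Reproducing Kernel Banach Spaces: The Critical Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** The equation $Au=g$ on a Banach space $B$ is studied in two statistical models. In one, $g$ is observed with noise at $m$ random points. In the other, it is observed in Gaussian white noise of order $m^{-1/2}$. We determine when the geometry of $B$ and the metric entropy of $A$ force the two models to be asymptotically equivalent in the sense of Le Cam. Let $s(B)\in[1,2]$ be the exponent conjugate to the cotype index of $B^*$. If the image of the unit ball has logarithmic complexity $s<s(B)$, then equivalence holds for every design distribution and every regular symmetric noise. In every separable space that is not almost Hilbertian, equivalence fails for some injective operator at $s=s(B)$. The critical exponent is therefore $\min(p,2)$ for $L^p$ with $p\ne2$. For general convex function classes it is $1$, and without convexity even polynomial covering numbers do not suffice.

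**Keywords:** Reproducing kernel Banach space · Inverse problem · Le Cam distance · Metric entropy · Cotype

## 1 Introduction

A linear inverse problem asks for the solution of
$$Au=g$$
from an inexact version of $g$, when $A$ has no continuous inverse. In the deterministic theory the error in $g$ is described by a norm bound. The statistical theory has two descriptions of it.

In the white noise model, the whole function $g$ is observed after perturbation by a Gaussian process. Regularization in Banach spaces is studied in this model in [9, 25], and optimal rates are often within reach there. In statistical inverse learning, one observes noisy values of $g$ at random points. Optimal rates for Hilbert spaces are given in [3], and convex penalties are treated in [8, 23]. Joseph and Rajan [15] consider this model on a reproducing kernel Banach space (RKBS). Their convergence rate is expressed through a geometric exponent of the space and an exponent $s$ that controls covering numbers in the supremum norm. They leave optimality open, and they name uncertainty quantification as a main reason for the statistical approach.

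We ask whether hypotheses of this kind already make the two models the same. Asymptotic equivalence [17] means that data from either model can be turned into data from the other, without knowledge of $u$ and with vanishing error in total variation. Optimal rates, their constants and confidence sets then carry over, for all bounded source sets at once.

Brown and Low [6] proved such an equivalence for regression on an interval, and random designs were treated in [5]. Reiß [24] obtained it for Sobolev balls of smoothness above $d/2$, with Gaussian noise and uniform design on the cube. There are also results for spheres [16], additive models [14], functional linear regression [20], and non-Gaussian noise on an interval [13]. These works use the particular structure of the class and of the design. On an interval, equivalence breaks down at smoothness $1/2$ [7], which corresponds to $s=2$. One might therefore expect $s<2$ to be the general condition.

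We show that this is false, and that the critical exponent is determined by the cotype of $B^*$. Below that exponent we need no basis, no notion of smoothness and no condition on the design. At that exponent we construct a decision problem which is strictly easier in white noise.

Section 2 describes the two models and the assumptions. Section 3 states the results, and Section 4 proves them. Section 5 applies them to the example of [15] and to Sobolev spaces.

## 2 Problem setting

Let $X$ be a compact metric space with a Borel probability measure $\nu$, the design. Let $B$ be a real Banach space with closed unit ball $U$, and let
$$A:B\to C(X)$$
be bounded and linear. If $A$ is injective, its range with the norm of $B$ has continuous point evaluations and is the RKBS of [15]. We do not require injectivity or reflexivity. The unknown $u$ ranges over $U$, and $f=Au$ ranges over $\mathcal F=A(U)$. Larger balls are covered by rescaling $A$.

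Let $\varphi$ be a noise density with score $S=-\varphi'/\varphi$ (set to $0$ where $\varphi=0$) and Fisher information $I=\int S^2\varphi$. The sampling experiment $\mathcal R_m$ consists of the pairs
$$(x_i,y_i),\qquad y_i=f(x_i)+\xi_i,\qquad i=1,\dots,m,$$
where the $x_i\sim\nu$ and $\xi_i\sim\varphi$ are independent. The white noise experiment $\mathcal G_m$ consists of
$$Y(\phi)=\langle f,\phi\rangle+(mI)^{-1/2}W(\phi),\qquad \phi\in L^2(\nu),$$
where $W$ is the isonormal Gaussian process on $L^2(\nu)$.

For functions, $\|\cdot\|_p$ is the norm of $L^p(\nu)$. Hilbert norms of vectors are written $|\cdot|$. The positive constants $C,c$ may change from line to line, and never depend on the sample size or on a prior.

### 2.1 Definitions and basic results

**Definition 1.** *Le Cam distance:* For experiments $\mathcal E=(P_u)$ and $\mathcal E'=(P'_u)$, let $\delta(\mathcal E,\mathcal E')=\inf_K\sup_u\mathrm{TV}(KP_u,P'_u)$, where $K$ runs over Markov kernels. The Le Cam distance is $\Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\}$.

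For a finitely supported prior $\pi$, let $\Delta_\pi$ be the supremum of the absolute difference of the two Bayes risks, over finite decision sets and losses with values in $[0,1]$. For dominated experiments on standard Borel spaces, such as ours, the randomization criterion [17, Chapter 2] states that
$$\Delta=\sup_\pi\Delta_\pi. \tag{1}$$
The pseudometric $\Delta_\pi$ is at most $\sum_u\pi_u\mathrm{TV}(P_u,P'_u)$ when the sample spaces agree. It vanishes when the vectors of likelihood ratios have the same law. If $\pi'$ is the posterior after an independent experiment $\mathcal P$, then conditioning the Bayes risk gives
$$\Delta_\pi(\mathcal P\otimes\mathcal E,\mathcal P\otimes\mathcal E')\le \mathbb E\,\Delta_{\pi'}(\mathcal E,\mathcal E'). \tag{2}$$

**Definition 2.** *Critical exponent:* Let $\varepsilon_j$ be independent random signs. A Banach space $E$ has type $p\in[1,2]$, respectively cotype $q\in[2,\infty)$, if for all finite families
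$$\Big(\mathbb E\Big\|\sum\varepsilon_jv_j\Big\|^2\Big)^{1/2}\le T_p(E)\Big(\sum\|v_j\|^p\Big)^{1/p},\quad\text{respectively}\quad \Big(\sum\|v_j\|^q\Big)^{1/q}\le C_q(E)\Big(\mathbb E\Big\|\sum\varepsilon_jv_j\Big\|^2\Big)^{1/2}.$$
Let $p_E$ be the supremum of its types and $q_E\in[2,\infty]$ the infimum of its cotypes. We define $s(B)\in[1,2]$ by
$$\frac1{s(B)}+\frac1{q_{B^*}}=1,$$
and call $B$ *almost Hilbertian* if $p_{B^*}=q_{B^*}=2$.

If $B$ has type $p$, then $s(B)\ge p$. For $\ell^p$ and $L^p[0,1]$ we have $s(B)=\min(p,2)$, and only $p=2$ is almost Hilbertian. Primes on exponents denote conjugates. We use four known results.

**(F1)** (Pisier; [21, Chapters 9 and 14]) If $\dim E\le n$ and $1<p\le2$, then $T_p(E)\le C\log(n+1)\,C_{p'}(E^*)$.

**(F2)** (Maurey and Pisier; [21, Chapter 13]) An infinite-dimensional Banach space $E$ contains $2$-isomorphic copies of $\ell^n_{p_E}$ and $\ell^n_{q_E}$ for every $n$.

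**(F3)** For a real function $G$ of two variables, let $\gamma(G)$ be the supremum of the trace norms of the finite matrices
$$\big(\sqrt{\mu_i}\,G(x_i,f_j)\sqrt{\pi_j}\big)_{i,j}, \tag{3}$$
where $\mu,\pi$ are probability vectors. If $\gamma(G)<\infty$, then $G(x,f)=\langle\kappa(x),\theta(f)\rangle$ in a Hilbert space, with $\sup|\kappa|\cdot\sup|\theta|\le\gamma(G)$. For finite index sets this is [18, Theorem 9]. The general case follows by taking a pointwise cluster point of the Gram matrices.

**(F4)** For positive semidefinite $N\times N$ matrices, let $d_{BW}(\Sigma,\Sigma')^2$ be the minimum of $\sum_j|v_j-v_j'|^2$ over families of vectors with Gram matrices $\Sigma$ and $\Sigma'$. This is the Bures–Wasserstein metric [1]. Given $(v_j)$ in a Euclidean space of dimension at least $N$, the minimum is attained in the same space. It is a minimum over the orthogonal group, so the minimizer can be chosen as a Borel function of $(v_j)$ and $\Sigma'$.

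**Definition 3.** *Logarithmic complexity:* Let $\mathcal N(\mathcal F,r)$ be the least number of closed balls of radius $r$ in the supremum norm that cover $\mathcal F$. As in [15], $\mathcal F$ has logarithmic complexity $s>0$ if $\log\mathcal N(\mathcal F,r)\le c_sr^{-s}$ for all $r>0$.

### 2.2 Assumptions

**(A1)** The set $\mathcal F=A(U)$ has logarithmic complexity $s$.

**(A2)** The density $\varphi$ is even, $\sqrt\varphi\in W^{2,2}(\mathbb R)$, $\int S^4\varphi<\infty$, and $\int e^{c|t|}\varphi(t)\,dt<\infty$ for some $c>0$.

Assumption (A2) is in force throughout. It holds for Gaussian and logistic noise, and for bounded noise with density proportional to $(1-t^2)_+^5$. By symmetry, the true $u$ minimizes the $p$-th power risk of [15] for every $p>1$.

## 3 Main Results

The first theorem gives equivalence below the critical exponent.

**Theorem 1.** *Let $B$ be any Banach space, and let $A:B\to C(X)$ satisfy (A1) with $s<s(B)$. Then, for every design $\nu$,*
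$$\lim_{m\to\infty}\Delta(\mathcal R_m,\mathcal G_m)=0.$$

The second shows, space by space, that the exponent is exact and that the endpoint is excluded.

**Theorem 2.** *Let $B$ be a separable Banach space that is not almost Hilbertian. There is an injective operator $A:B\to C[0,1]$ satisfying (A1) with $s=s(B)$ such that, for the uniform design and every noise satisfying (A2),*
$$\limsup_{m\to\infty}\Delta(\mathcal R_m,\mathcal G_m)>0.$$

On such a space, complexity $s$ thus guarantees equivalence if and only if $s<s(B)$. The two experiments are defined for any class $\mathcal F\subset C(X)$, and we can also say what entropy alone decides.

**Corollary 3.**

1. *If $\mathcal F\subset C(X)$ is convex and has logarithmic complexity $s<1$, then $\Delta(\mathcal R_m,\mathcal G_m)\to0$ for every design.*
2. *This fails for some convex class of logarithmic complexity $1$.*
3. *It also fails for some non-convex class with $\mathcal N(\mathcal F,r)\le1+4r^{-2}$.*

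**Remark:** Under Theorem 1, take any source sets $U_m\subset U$ and any radii $r_m$. By Definition 1, the values of
$$\inf_{\hat u}\sup_{u\in U_m}\mathrm{Prob}\{\|\hat u-u\|_B>r_m\}$$
in the two models differ by $o(1)$. Likewise, a confidence set in one model yields one in the other, with the same coverage and the same distribution of its diameter up to $o(1)$.

## 4 Proofs

Lemma 4 turns cotype and entropy into a bound on determinants. Lemma 5 uses this bound to place $\mathcal F$ compactly in a Hilbert space with a bounded kernel. Lemmas 6 and 7 compare the experiments for priors that are concentrated near zero. Lemma 8 shows that half of the data produces such a prior, so that the sample splitting of [22] completes the proof of Theorem 1. Lemmas 9 and 10 provide the blocks of the counterexample.

Until the end of the proof of Theorem 1 we assume its hypotheses. Multiplying $A$ and the observations by $\sqrt I$, we may take $I=1$. Put
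$$D_0=1,\qquad D_n=\sup\{|\det(f_j(x_i))_{i,j\le n}|:\ x_i\in X,\ f_j\in\mathcal F\}.$$

**Lemma 4.** *There are $\eta>0$ and $C_0\ge1$ such that $D_n^{1/n}\le C_0n^{-\eta}$ for all $n\ge1$.*

*Proof.* Take $p=1$ if $s<1$, and $s<p<s(B)$ otherwise. In the second case $B^*$ has cotype $p'$. Fix points $x_i$ and functions $f_j=Au_j$ with $u_j\in U$, and let $M=(f_j(x_i))$. Let $E$ be the quotient of $B$ by the kernel of $u\mapsto((Au)(x_i))_{i\le n}$. Since $E^*$ is a subspace of $B^*$, (F1) gives $T_p(E)\le C\log(n+1)$. For $p=1$ this bound is trivial.

Let $t$ be uniform on $[-1,1]^n$. By conditioning on the $|t_j|$ and using Markov's inequality, the class of $\sum t_ju_j$ in $E$ has norm less than $L=Cn^{1/p}\log(n+1)$ with probability at least $1/2$. For such $t$, the vector $Mt$ lies in
$$L\,\{(f(x_i))_{i\le n}:f\in\mathcal F\}.$$
By (A1), this set is covered by $e^{c_sn}$ cubes of side $2Ln^{-1/s}$. Comparing volumes gives
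$$2^{n-1}|\det M|\le e^{c_sn}(2Ln^{-1/s})^n.$$
Any $0<\eta<1/s-1/p$ will do. ∎

We now replace $\mathcal F$ by its closure in $C(X)$. This set is compact and has the same covering numbers and the same $D_n$. The next proof combines maximal volume interpolation [12] with an estimate of factorization norms by determinants, in the spirit of [19].

**Lemma 5.** *There are a separable Hilbert space $\mathcal H$, a continuous map $\kappa:X\to\mathcal H$ with $|\kappa|\le1$, a bounded map $\theta:\mathcal F\to\mathcal H$ and $\alpha>0$ such that $f(x)=\langle\kappa(x),\theta(f)\rangle$. Moreover, for every $d\ge1$ there is a subspace $V_d\subset\mathcal H$ of dimension at most $d$ with*
$$\sup_{f\in\mathcal F}\mathrm{dist}(\theta(f),V_d)\le Cd^{-\alpha}. \tag{4}$$

*Proof.* Suppose that all $r\times r$ minors of a function $G$ on $X\times\mathcal F$ are at most $a^r$ in absolute value. Let $\sigma_1(G)\ge\sigma_2(G)\ge\dots$ be the singular values of a matrix (3). By the Cauchy–Binet formula, $\sigma_1^2\cdots\sigma_r^2$ is at most the sum of the squared $r\times r$ minors of (3), and this sum is at most $a^{2r}/(r!)^2$. Hence
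$$\sigma_r(G)\le ea/r. \tag{5}$$
For $F(x,f)=f(x)$, Lemma 4 gives $\sigma_r(F)\le eC_0r^{-1-\eta}$. In particular $\gamma(F)<\infty$.

Let $l\ge1$ and $\epsilon=2^{-l}$. Choose $n\ge0$ that maximizes $D_n\epsilon^{-n}$. The maximum exists by Lemma 4. It is at least $1$, so $n\le N:=\lceil(C_0/\epsilon)^{1/\eta}\rceil$. Choose $M=(f_j(x_i))_{i,j\le n}$ with $|\det M|=D_n$, and set
$$F_l(x,f)=(f_1(x),\dots,f_n(x))\,M^{-1}(f(x_1),\dots,f(x_n))^{\top},\qquad E_l=F-F_l,$$
with $F_l=0$ if $n=0$. By the Schur complement formula, every $r\times r$ minor of $E_l$ is at most $D_{n+r}/D_n\le\epsilon^r$ in absolute value. Thus $|E_l|\le\epsilon$, and $\sigma_r(E_l)\le e\epsilon/r$ by (5). Since $F_l$ has rank at most $N$, we also have $\sigma_{N+r}(E_l)\le\sigma_r(F)$. Therefore
$$\gamma(E_l)\le\sum_{r\le2N}\frac{e\epsilon}r+\sum_{r>N}eC_0r^{-1-\eta}\le Cl2^{-l}.$$

Put $F_0=0$ and $G_l=F_l-F_{l-1}$. Then $F=\sum_{l\ge1}G_l$, the rank of $G_l$ is at most $C2^{l/\eta}$, and $\gamma(G_l)\le Cl2^{-l}$. By (F3),
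$$G_l(x,f)=\langle\kappa_l(x),\theta_l(f)\rangle,\qquad|\kappa_l|\le2^{-l/2},\qquad|\theta_l|\le Cl2^{-l/2}.$$
Project $\theta_l$ onto the closed span of the $\kappa_l(x)$, and then $\kappa_l$ onto the closed span of the new $\theta_l(f)$. Both families now span one space $\mathcal H_l$, whose dimension is the rank of $G_l$. The map $\kappa_l$ is continuous because each $G_l(\cdot,f)$ is.

Take $\mathcal H=\bigoplus\mathcal H_l$, $\kappa=(\kappa_l)$ and $\theta=(\theta_l)$. The partial sums of the spaces $\mathcal H_l$ give (4) with $\alpha=\eta/3$. ∎

For $\theta\in\mathcal H$ and real $n>0$, write $g_\theta=\langle\kappa(\cdot),\theta\rangle$ and
$$|\theta|_n^2=\inf_{\theta'\in\mathcal H}\big\{|\theta'|^2+n\|g_\theta-g_{\theta'}\|_2^2\big\}. \tag{6}$$
This quantity increases with $n$, and $|\theta|_{2n}^2\le2|\theta|_n^2$.

In the next two lemmas, $\pi$ is a prior with positive weights $\pi_j$ on $\theta_1,\dots,\theta_N\in\mathcal H$, and $g_j=g_{\theta_j}$. For a finite measure $\mu$ on $X$, let $\Sigma(\mu)$ be the Gram matrix of the functions $\sqrt{\pi_j}\,g_j$ in $L^2(\mu)$.

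**Lemma 6.** *Let $w_1,\dots,w_m\ge0$ be independent and identically distributed, independent of the $x_i$, with $0<\mathbb Ew_1^2\le b\,\mathbb Ew_1<\infty$. Put $\mu=\sum w_i\delta_{x_i}$ and $n=m\,\mathbb Ew_1$. Then*
$$\mathbb E\,d_{BW}(\Sigma(\mu),\Sigma(n\nu))^2\le3(b+2)\sum_j\pi_j|\theta_j|_n^2.$$

*Proof.* Write $\Sigma=\Sigma(\mu)$ and $\Lambda=\Sigma(n\nu)=\mathbb E\Sigma$. Let $\Phi(x)=(\sqrt{\pi_j}\,g_j(x))_j=V\kappa(x)$, where $V:\mathcal H\to\mathbb R^N$ has $\|V\|_{HS}^2=\sum\pi_j|\theta_j|^2$. Almost every $\Phi(x)$ lies in the range of $\Lambda$. We work on that range, in an eigenbasis of $\Lambda$ with eigenvalues $\lambda_i>0$.

We first prove an inequality known from quantum statistics (compare [4]):
$$d_{BW}(\Sigma,\Lambda)^2\le\chi^2:=\sum_{i,k}\frac{2(\Sigma-\Lambda)_{ik}^2}{\lambda_i+\lambda_k}. \tag{7}$$
Let $G=\Lambda^{-1/2}(\Lambda^{1/2}\Sigma\Lambda^{1/2})^{1/2}\Lambda^{-1/2}$, so that $G\ge0$ and $G\Lambda G=\Sigma$. Put $D=G-\mathrm{Id}$ and $a^2=\mathrm{tr}(\Lambda D^2)$. The columns of $\Lambda^{1/2}G$ and $\Lambda^{1/2}$ show that $d_{BW}(\Sigma,\Lambda)\le a$. The matrix $h=D(2\,\mathrm{Id}+D)^{-1}$ satisfies $h^2\le D^2$. Since $\Sigma-\Lambda=D\Lambda+\Lambda D+D\Lambda D$, the Cauchy–Schwarz inequality gives
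$$a^2=\mathrm{tr}((\Sigma-\Lambda)h)\le\chi\,(\mathrm{tr}\,\Lambda h^2)^{1/2}\le\chi a.$$
This proves (7).

Next, $\mathbb E(\Sigma-\Lambda)_{ik}^2\le bn\int\Phi_i^2\Phi_k^2\,d\nu$. Using $\lambda_i+\lambda_k\ge2\sqrt{\lambda_i\lambda_k}$ and $|\kappa|\le1$, we obtain
$$\mathbb E\chi^2\le bn\int\langle\Phi,\Lambda^{-1/2}\Phi\rangle^2d\nu\le bn\int|V^*\Lambda^{-1/2}\Phi|^2d\nu\le b\|V\|_{HS}^2.$$

Apply this bound to arbitrary vectors $\theta_j'$ in place of $\theta_j$. For either of the measures $\mu$ and $n\nu$, the expected squared distance between the Gram matrices of the two families is at most $n\sum\pi_j\|g_{\theta_j}-g_{\theta_j'}\|_2^2$. The triangle inequality and (6) finish the proof. ∎

The next lemma embeds the scores in Brownian motions and matches covariances at each time. This method was used for central limit theorems in [11].

**Lemma 7.** *For the experiments with signals $g_1,\dots,g_N$,*
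$$\Delta_\pi(\mathcal R_m,\mathcal G_m)\le C\big(a_\pi^{1/2}+b_\pi^{1/3}\big),\qquad a_\pi=m\sum_j\pi_j\|g_j\|_4^4,\qquad b_\pi=\sum_{l\ge0}\sum_j\pi_j|\theta_j|^2_{m2^{-l}}.$$

*Proof.* Under a probability $P$, let $x_i\sim\nu$ and $\zeta_i\sim\varphi$ for $i\le m$, and let $\omega$ be a Brownian motion in $\mathbb R^{m+N}$, all independent. The $x_i$ and $\zeta_i$ are known at time zero. Let $\tau_i$ be the first time that $|\omega^i|=1$. Put $\varepsilon_i=\omega^i_{\tau_i}$ and $y_i=\varepsilon_i\zeta_i$. The sign $\varepsilon_i$ is symmetric and independent of $\tau_i$, and $S(y_i)=\varepsilon_iS(\zeta_i)$.

The function $q(t)=P(\tau_1\ge t)$ has integral $1$. The mean exit time from any point of $[-1,1]$ is at most $1$, so $q(2l)\le2^{-l}$ by the Markov property. We define three experiments on this space.

*Step 1: the sampling experiment.* Let $\mathsf M$ be the measure obtained from $P$ by giving each $\zeta_i$ Lebesgue measure. Then $P$ has $\mathsf M$-density $\prod_i\varphi(y_i)$. Let $P_j$ have $\mathsf M$-density $\prod_i\varphi(y_i-g_j(x_i))$. Under $P_j$, the pairs $(x_i,y_i)$ follow the sampling model and $\omega$ is an independent Brownian motion. Hence $(P_j)$ is equivalent to $\mathcal R_m$.

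*Step 2: a stopped Brownian experiment.* Put $z_{ij}=S(\zeta_i)g_j(x_i)$ and
$$\frac{dQ_j}{dP}=\prod_{i\le m}\exp\big(z_{ij}\varepsilon_i-z_{ij}^2\tau_i/2\big).$$
By optional stopping, $Q_j$ is a probability. For all real $z$,
$$\big\|e^{z\varepsilon_1/2-z^2\tau_1/4}-1-z\varepsilon_1/2\big\|_{L^2(P)}+\big\|\sqrt{\cosh z}\,e^{-z^2\tau_1/4}-1\big\|_{L^2(P)}\le Cz^2. \tag{8}$$
For $|z|\le1$ this follows from Taylor's formula and $\mathbb E\tau_1^2<\infty$. For $|z|>1$ it holds because the first term inside each norm has norm $1$. By (A2) we also have
$$\big\|\sqrt{\varphi(\cdot-z)}-\sqrt\varphi\,(1+zS/2)\big\|_{L^2(\mathbb R)}\le Cz^2. \tag{9}$$

By (8), (9) and $\int S^4\varphi<\infty$, the $i$-th factors of $P_j$ and $Q_j$ have squared Hellinger distance at most $C\|g_j\|_4^4$. Thus
$$\mathrm{TV}(P_j,Q_j)\le C\sqrt m\,\|g_j\|_4^2. \tag{10}$$
Let $\mathcal A$ be the $\sigma$-field generated by $(x_i,\zeta_i,\tau_i)_{i\le m}$. On $\mathcal A$, the density of $Q_j$ is $\prod_i\cosh(z_{ij})e^{-z_{ij}^2\tau_i/2}$. The second part of (8) gives in the same way
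$$\mathrm{TV}(Q_j|_{\mathcal A},P|_{\mathcal A})\le C\sqrt m\,\|g_j\|_4^2. \tag{11}$$

*Step 3: the white noise experiment.* Let $v_j(t)\in\mathbb R^{m+N}$ have coordinates $z_{ij}1_{\{t\le\tau_i\}}$ for $i\le m$, and zero otherwise. Then $dQ_j/dP$ is the stochastic exponential of $\int v_j\cdot d\omega$. The vectors $\sqrt{\pi_j}\,v_j(t)$ have Gram matrix $\Sigma(\mu_t)$, where
$$\mu_t=\sum_{i\le m}S(\zeta_i)^21_{\{t\le\tau_i\}}\delta_{x_i}.$$
By (F4), choose $v'_j(t)$ as Borel functions of $t$ and $(v_k(t))_k$ such that
$$\langle v'_j(t),v'_k(t)\rangle=mq(t)\langle g_j,g_k\rangle,\qquad\sum_j\pi_j|v_j(t)-v'_j(t)|^2=d_{BW}\big(\Sigma(\mu_t),\Sigma(mq(t)\nu)\big)^2.$$

These processes are predictable, and their stochastic integrals have deterministic covariations. Hence $Z_j=\int_0^\infty v'_j\cdot d\omega$ is, under $P$, a centred Gaussian family with covariance $m\langle g_j,g_k\rangle$. The measures $dQ'_j=\exp(Z_j-m\|g_j\|_2^2/2)\,dP$ therefore form an experiment equivalent to $\mathcal G_m$.

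*Step 4: comparison.* The variables $J_j=\int_0^\infty|v'_j-v_j|^2dt$ are $\mathcal A$-measurable. Lemma 6, with $b=\int S^4\varphi$, gives
$$\sum_j\pi_j\mathbb E_PJ_j\le C\int_0^\infty\sum_j\pi_j|\theta_j|^2_{mq(t)}\,dt\le Cb_\pi. \tag{12}$$
By Girsanov's theorem, $\log(dQ'_j/dQ_j)=\int(v'_j-v_j)\cdot d\tilde\omega-J_j/2$, where $\tilde\omega$ is a Brownian motion under $Q_j$. Stop this integral when its quadratic variation reaches $\epsilon\in(0,1]$. Since $(1-e^z)_+\le|z|$,
$$\mathrm{TV}(Q_j,Q'_j)=\mathbb E_{Q_j}\Big(1-\frac{dQ'_j}{dQ_j}\Big)_+\le Q_j(J_j\ge\epsilon)+2\sqrt\epsilon.$$
By (11), we may replace $Q_j(J_j\ge\epsilon)$ by $P(J_j\ge\epsilon)$ at the cost of $C\sqrt m\|g_j\|_4^2$. Averaging over $\pi$ and using (10) and (12), we get
$$\Delta_\pi(\mathcal R_m,\mathcal G_m)\le C\big(a_\pi^{1/2}+b_\pi/\epsilon+\sqrt\epsilon\big).$$
Take $\epsilon=b_\pi^{2/3}$. The cases $b_\pi=0$ and $b_\pi>1$ are trivial. ∎

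**Lemma 8.** *Let $f$ be drawn from a finitely supported prior on $\mathcal F$, and observe $\mathcal R_k$ or $\mathcal G_k$. Let $\bar\theta$ be the posterior mean of $\theta(f)$, and let $\bar f=g_{\bar\theta}$. Then, uniformly over priors,*
$$k\,\mathbb E\|f-\bar f\|_4^4\to0\quad\text{and}\quad\sum_{l\ge0}\mathbb E|\theta(f)-\bar\theta|^2_{k2^{-l}}\to0\qquad\text{as }k\to\infty.$$

*Proof.* In $\mathcal R_k$, put $Y(\phi)=k^{-1}\sum y_i\phi(x_i)$. In both experiments $Y(\phi)$ has mean $\langle f,\phi\rangle$ and variance at most $C\|\phi\|_2^2/k$. If $\phi$ takes values in $\{0,\pm1\}$, then (A2) and the boundedness of $\mathcal F$ give $\lambda_0>0$ such that
$$\mathbb E_f\exp\big(\lambda k(Y(\phi)-\langle f,\phi\rangle)\big)\le\exp(C\lambda^2k\|\phi\|_2^2),\qquad|\lambda|\le\lambda_0. \tag{13}$$

*The first limit.* We use a multiscale form of the minimum distance estimator of [26]. Let $h_0>0$ bound the diameter of $\mathcal F$ in $C(X)$, and put $h_l=2^{-l}h_0$. For $l\ge1$, let $\mathcal T_l$ consist of the functions $\mathrm{sgn}(a-b)1_{\{|a-b|>h_l/2\}}$, where $a,b$ run over a minimal $h_l/8$-net of $\mathcal F$. Then $\log\#\mathcal T_l\le Ch_l^{-s}$. Define
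$$Z_l(f)=kh_l\max_{\phi\in\mathcal T_l}\Big(|Y(\phi)-\langle f,\phi\rangle|-\frac{h_l}{16}\|\phi\|_2^2\Big)_+,\qquad\Psi(f)=\sum_{l\ge1}h_l^2Z_l(f).$$

Given $f,f'\in\mathcal F$, form $\phi\in\mathcal T_l$ from their nearest net points. The set $\{\phi\neq0\}$ contains $\{|f-f'|>h_l\}$, and $(f-f')\phi\ge h_l/4$ on $\{\phi\ne0\}$. Hence
$$\frac{h_l}4\|\phi\|_2^2\le\langle f-f',\phi\rangle\le\frac{h_l}8\|\phi\|_2^2+\frac{Z_l(f)+Z_l(f')}{kh_l}.$$
It follows that
$$k\|f-f'\|_4^4\le16k\sum_{l\ge1}h_l^4\,\nu\{|f-f'|>h_l\}\le128\big(\Psi(f)+\Psi(f')\big).$$
If $\hat f$ minimizes $\Psi$ over the support of the prior, then $k\|f-\hat f\|_4^4\le256\,\Psi(f)$.

Apply (13) with $\lambda=\pm ch_l$ for a small fixed $c$. Jensen's inequality gives
$$\mathbb E_fZ_l(f)\le\frac1c\log\Big(1+2\sum_{\phi\in\mathcal T_l,\ \|\phi\|_2>0}e^{-ckh_l^2\|\phi\|_2^2/32}\Big).$$
The right side is at most $Ch_l^{-s}$, and for fixed $l$ it tends to zero as $k\to\infty$. Since $s<2$, dominated convergence gives $\sup_f\mathbb E_f\Psi(f)\to0$. Finally, $\bar f$ is the posterior mean of $f$, so $\mathbb E\|f-\bar f\|_4^4\le16\,\mathbb E\|f-\hat f\|_4^4$ by Jensen's inequality.

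*The second limit.* Let $T=\int\kappa\otimes\kappa\,d\nu$, a trace class operator on $\mathcal H$. Minimizing in (6) gives $|\theta|_n=|R_n\theta|$, where $R_n=(nT(\mathrm{Id}+nT)^{-1})^{1/2}$ is a contraction. The posterior mean minimizes the Bayes risk for every quadratic loss, so each term of the series may be bounded with an estimator of our choice.

We have $|R_n\theta|\le\sqrt n\|g_\theta\|_2$. So for each unit vector $v$ there is $\phi_v$ with $\|\phi_v\|_2^2\le n$ and $\langle R_n\theta,v\rangle=\langle g_\theta,\phi_v\rangle$ for all $\theta$. Estimate $R_n\theta(f)$ by $\sum_vY(\phi_v)v$, where $v$ runs over an orthonormal basis of $R_nV_d$. By (4), the risk is at most $C(d^{-2\alpha}+dn/k)$. With $n=k2^{-l}$ and $d=\lceil2^{l/2}\rceil$, the $l$-th term of the series is at most $C2^{-cl}$.

It remains to show that each term tends to zero uniformly over priors. Let $(e_i)$ be an orthonormal eigenbasis of $T$ on $(\ker T)^\perp$, with eigenvalues $t_i>0$. Then $|\theta|_n^2\le\sum_i\langle\theta,e_i\rangle^2$. The estimator $Y(g_{e_i})/t_i$ of $\langle\theta(f),e_i\rangle$ is unbiased, with variance at most $C/(kt_i)$. Every term is therefore at most
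$$\sum_{i\le d}\frac C{kt_i}+\sup_{f\in\mathcal F}\sum_{i>d}\langle\theta(f),e_i\rangle^2.$$
Let $k\to\infty$ and then $d\to\infty$. The limit is zero, because $\theta(\mathcal F)$ is relatively compact by Lemma 5. ∎

**Proof of Theorem 1.** Both experiments depend on $u$ only through $f$, so we take $f$ as the parameter. Write $m=k+k'$ with $k=\lfloor m/2\rfloor\ge1$. Then $\mathcal R_m=\mathcal R_k\otimes\mathcal R_{k'}$, and $\mathcal G_m$ is equivalent to $\mathcal G_k\otimes\mathcal G_{k'}$ by sufficiency. Compare both with $\mathcal R_k\otimes\mathcal G_{k'}$. By (2),
$$\Delta_\pi(\mathcal R_m,\mathcal G_m)\le\mathbb E\,\Delta_{\pi'}(\mathcal R_{k'},\mathcal G_{k'})+\mathbb E\,\Delta_{\pi''}(\mathcal R_k,\mathcal G_k),$$
where $\pi'$ is the posterior after $\mathcal R_k$ and $\pi''$ is the posterior after $\mathcal G_{k'}$.

Subtracting a known function from the signal is an invertible transformation of the data in both models. We may thus apply Lemma 7 to the posterior law of $\theta(f)-\bar\theta$. Since $k\le k'\le2k$, Jensen's inequality and Lemma 8 show that both terms tend to zero uniformly in $\pi$. The theorem follows from (1). ∎

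We turn to the counterexample, and no longer normalize $I$. For $n$ a power of two, let $H_n$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Let $\Omega_n$ be the set of its columns and their negatives. Let $\psi_1,\dots,\psi_n$ be symmetric tent functions of height $1$ on disjoint intervals of length $w$ in $[0,1]$, and put
$$f_h=\frac17\sum_{i\le n}h_i\psi_i,\qquad h\in\Omega_n. \tag{14}$$

**Lemma 9.** *Let $\nu$ be uniform on $[0,1]$. There is $\tau>0$, depending only on $\varphi$, such that if $n\to\infty$ and $mw\to\tau$, then $\liminf\Delta(\mathcal R_m,\mathcal G_m)>0$ on the classes (14).*

*Proof.* Give $h$ the uniform prior, and write $\mathrm{av}$ for the average over $h$. A decision is a vector $d\in\{\pm1\}^n$. Its gain is $\chi_M(\langle d,h\rangle)$, where $\chi_M$ is truncation to $[-M,M]$. We take $M\ge1$ and $\tau\le1$. The constants below depend on neither.

In $\mathcal G_m$, choose $d_i=\mathrm{sgn}\,Y(\psi_i)$. These signs are independent, and the ratio of the mean of $Y(\psi_i)$ to its standard deviation is $h_i\sqrt{mwI/3}\,/7$. By the central limit theorem, $\langle d,h\rangle$ converges in law to $N(c_1\sqrt\tau,1)$ for a constant $c_1>0$. For a standard normal $\xi$, the function $a\mapsto\mathbb E\chi_M(a+\xi)$ vanishes at $0$ and has derivative at least $\mathrm{Prob}(|a+\xi|<1)$. The limiting gain is thus at least $c_2\sqrt\tau$.

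In $\mathcal R_m$, let $P_h$ and $P_0$ be the laws for the signals $f_h$ and $0$. Put
$$v_i=\frac17\sum_{l\le m}\psi_i(x_l)S(y_l),\qquad Z_h=\langle h,v\rangle=\sum_{l\le m}f_h(x_l)S(y_l).$$
We have $m\|f_h\|_2^2\le C\tau$ and $m\|f_h\|_4^4\to0$. Hence
$$\mathbb E_0\sum_i|v_i|\le Cn\tau,\qquad\mathbb E_0Z_h^4\le C\tau^2+o(1). \tag{15}$$

We next linearize the likelihood. Let $r_h$ and $r_0$ be the square roots of the densities of one observation, and write $r_h=ar_0+\varrho$ with $\varrho\perp r_0$. By (9), $\varrho=r_0f_hS/2+\varrho'$, where $\varrho'\perp r_0$ and $m\|\varrho'\|^2\to0$. In particular $m(1-a^2)=m\|\varrho\|^2\le C\tau$.

Expand $r_h^{\otimes m}$ into orthogonal terms. Those with at least two factors $\varrho$ have total norm at most $m\|\varrho\|^2$. Therefore $r_h^{\otimes m}$ differs from $r_0^{\otimes m}(1+Z_h/2)$ by at most $C\tau+o(1)$ in $L^2$. Squaring gives
$$\|P_h-(1+Z_h)P_0\|_{L^1}\le C\tau+o(1). \tag{16}$$

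For every decision $d$,
$$\mathrm{av}\,\chi_M(\langle d,h\rangle)=0,\qquad\mathrm{av}\,\langle d,h\rangle^2=1,\qquad\mathrm{av}\,Z_h\langle d,h\rangle=\frac{\langle v,d\rangle}n\le\frac1n\sum_i|v_i|.$$
Also $|z-\chi_M(z)|\le M^{-1/2}|z|^{3/2}$. Combine these facts with (15), (16) and Hölder's inequality for the exponents $4$ and $4/3$. The Bayes gain in $\mathcal R_m$ is then at most
$$CM\tau+C\sqrt{\tau/M}+o(1).$$
Choose first $M$ large and then $\tau$ small, so that this is at most $c_2\sqrt\tau/2+o(1)$. The loss $(M-\chi_M)/(2M)$ takes values in $[0,1]$, so (1) gives $\liminf\Delta\ge c_2\sqrt\tau/(4M)$. ∎

Let $B_r^n$ be the unit ball of $\ell_r^n$, where $r\in[1,\infty]$ and $r\ne2$. Put $L_n=H_n$ if $r<2$, and $L_n=n^{1/r-1/2}\mathrm{Id}$ if $r>2$. The set $K_n=L_nB_r^n$ satisfies
$$\Omega_n\subset K_n\subset n^{-|1/r-1/2|}B_\infty^n. \tag{17}$$

**Lemma 10.** *With $s=\min(r,2)$, we have $\sum_{j\ge1}\log\mathcal N(K_{2^j},\epsilon)\le C\epsilon^{-s}$ for all $\epsilon>0$.*

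*Proof.* For every $\lambda>0$, the number of $z\in\mathbb Z^n$ with $\sum|z_i|\le k$ is at most $e^{\lambda k}(1+2/(e^\lambda-1))^n$. With $\lambda=\log(1+n/k)$, its logarithm is at most
$$k\log(1+n/k)+n\log(1+2k/n)\le C_b\,n(k/n)^b\qquad\text{for every }b\in(0,1). \tag{18}$$
Rounding coordinates towards zero to multiples of $\epsilon$ gives, for $1\le v<\infty$,
$$\log\mathcal N(RB_v^n,\epsilon)\le C_b\,n\big(R^v/(n\epsilon^v)\big)^b. \tag{19}$$

Put $t=n\epsilon^s$. We claim that there is $a>1$ such that
$$\log\mathcal N(K_n,\epsilon)\le C_b\,nt^{-ab}=C_b\,\epsilon^{-s}t^{1-ab}\qquad\text{for every }b\in(0,1). \tag{20}$$
If $r>2$, take a finite $v\in(2,r]$. Then $K_n\subset n^{1/v-1/2}B_v^n$, and (19) gives (20) with $a=v/2$.

If $r<2$, take $v\ge2$ so large that $a=2v/(r(v+2))>1$. By (17) we may assume $\epsilon\le n^{1/2-1/r}$, which implies $nt^{-a}\ge1$. Let $k=\lceil nt^{-a}\rceil$.

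We use Maurey's empirical method [10]. Each point of $K_n$ is the mean of a random element of $n^{1-1/r}\Omega_n$, whose coordinates are bounded by $n^{1/2-1/r}$. Average $k$ independent copies and apply Hoeffding's inequality in each coordinate. Some realization of the average lies within $\ell_v$-distance
$$R=Cn^{1/v}n^{1/2-1/r}k^{-1/2}$$
of the given point. The averages have the form $n^{1-1/r}H_nz/k$ with $z\in\mathbb Z^n$ and $\sum|z_i|\le k$, so (18) counts them. Moreover,
$$R^v/(n\epsilon^v)\le Ct^{(a-2/r)v/2}=Ct^{-a}.$$
Together with (19), this proves (20).

In (20), take $ab=1/2$ when $t\le1$, and $ab=(1+a)/2$ when $t>1$. The sum over $n=2^j$ is then bounded by two convergent geometric series. ∎

**Proof of Theorem 2.** Define $r$ by $r'=q_{B^*}$ if $q_{B^*}>2$, and by $r'=p_{B^*}<2$ otherwise. In both cases $r\ne2$ and $\min(r,2)=s(B)$. Let $(v_j^*)$ be a sequence in the unit ball of $B^*$ that separates the points of $B$. Put $n_j=2^j$.

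We construct contractions $Q_j:B\to\ell_r^{n_j}$ by induction. Let $E_j\subset B^*$ be the span of $v_1^*,\dots,v_j^*$ and of the ranges of $Q_1^*,\dots,Q_{j-1}^*$. Choose finitely many functionals of norm one on $B^*$ that norm $E_j$ within a factor $2$, and let $Y_j$ be their common kernel. For $y\in Y_j$ and $z\in E_j$ we have $\|y+z\|\ge\|z\|/2$. Hence $\mathrm{dist}(y,E_j)\ge\|y\|/3$.

The space $Y_j$ has finite codimension, so it has the same type and cotype indices as $B^*$. By (F2), there is a contraction $\ell_{r'}^{n_j}\to Y_j$ that is bounded below by $1/2$. It is the adjoint of a contraction $Q_j:B\to\ell_r^{n_j}$. Let $B_j\subset B$ be the common kernel of the elements of $E_j$. Since $B_j^*=B^*/E_j$, the adjoint of $Q_j|_{B_j}$ is bounded below by $1/6$. Consequently
$$Q_j(U\cap B_j)\supset\tfrac17B_r^{n_j}. \tag{21}$$

Put $w_j=4^{-j^2}$, so that $\sum(n_j+1)w_j<1$. Choose tent functions $\psi_{j,i}$ of height $1$, for $j\ge1$ and $0\le i\le n_j$, on pairwise disjoint intervals of length $w_j$. Define
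$$Au=\sum_{j\ge1}\Big(2^{-j}v_j^*(u)\,\psi_{j,0}+\sum_{i=1}^{n_j}(L_{n_j}Q_ju)_i\,\psi_{j,i}\Big).$$
By (17) the series converges uniformly and $\|A\|\le1$. The terms with $\psi_{j,0}$ make $A$ injective. Covering the blocks separately and using Lemma 10, we find for $\epsilon<1$ that
$$\log\mathcal N(A(U),\epsilon)\le C\epsilon^{-s(B)}+C\log^2(2/\epsilon).$$
So (A1) holds with $s=s(B)$.

Take $\tau$ from Lemma 9 and $m_j=\lceil\tau/w_j\rceil$. By (17) and (21), for each $h\in\Omega_{n_j}$ there is $u_h\in U\cap B_j$ with $L_{n_j}Q_ju_h=h/7$. Then $Au_h$ equals the function (14) built on the $j$-th block, except on the intervals of later blocks. There it is bounded by $1$, and these intervals have total length $o(1/m_j)$. Replacing $Au_h$ by $f_h$ therefore changes the laws in both $\mathcal R_{m_j}$ and $\mathcal G_{m_j}$ by $o(1)$ in total variation. Lemma 9 gives $\liminf_j\Delta(\mathcal R_{m_j},\mathcal G_{m_j})>0$. ∎

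**Proof of Corollary 3.** For part 1, the closure of $\mathcal F-\mathcal F$ is compact, convex and symmetric, and has logarithmic complexity $s$. It is the unit ball of a Banach space $B\subset C(X)$, and it contains a translate of $\mathcal F$. Since $s<1\le s(B)$, Theorem 1 applies to the inclusion map.

Part 2 is Theorem 2 for $B=\ell^1$.

For part 3, take $0$ together with the functions (14) on all the blocks above. The $j$-th block contributes $2n_j$ functions of supremum norm less than $n_j^{-1/2}$. Hence $\mathcal N(\mathcal F,r)\le1+4r^{-2}$, and Lemma 9 excludes equivalence. ∎

## 5 Illustration

Consider the example of [15]. Here $B$ is the space of sequences with $\|a\|_B^3=\sum i^4|a_i|^3<\infty$, and $Aa=\sum a_i\phi_i$. The function $\phi_i$ is the Legendre polynomial of degree $i-1$, with $|\phi_i|\le1$ on $[-1,1]$. The space is isometric to $\ell^3$, so $s(B)=2$.

The exponent $s=4$ computed in [15] is too large for Theorem 1, but it can be improved. For $a\in U$, Hölder's inequality gives
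$$\sum_{i>N}|a_i|\le\Big(\sum_{i>N}i^{-2}\Big)^{2/3}\le N^{-2/3}.$$
Covering the first $N\asymp r^{-3/2}$ coordinates shows that (A1) holds for every $s>3/2$. Theorem 1 therefore applies to every design. For the uniform design, the sampling problem on any ball of $B$ is asymptotically equivalent to the sequence model
$$Y_i=a_i+\sqrt{\frac{2i-1}{mI}}\;W_i,\qquad W_i\text{ independent }N(0,1).$$

Optimal rates can now be read off. Take the source set $\{|a_i|\le i^{-b}\}$ with $b>5/3$, and let $N\asymp m^{1/(2b+1)}$. Keeping the first $N$ observations gives $\mathbb E\|\hat a-a\|_B^3\le CN^{5-3b}$. Conversely, let $a_i=\pm i^{-b}$ with independent random signs for $N<i\le2N$. Each of these coordinates has a bounded signal-to-noise ratio, so with probability tending to one any estimator misses a fixed fraction of the signs. The optimal rate in probability for the sampling problem, in the norm of $B$, is thus $m^{-(3b-5)/(6b+3)}$.

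As a second example, let $B=W^{\alpha,p}([0,1]^d)$ with $1<p<\infty$ and $\alpha>d/p$, and let $A$ be the inclusion. Then $s=d/\alpha$ by [2], and $B$ has type $\min(p,2)$. Theorem 1 gives equivalence whenever $\alpha>d/\min(p,2)$. The two conditions $\alpha>d/2$ and $\alpha>d/p$, familiar from [24, 16], are the two cases of the single inequality $s<s(B)$.

## 6 Conclusion

The exponent $s(B)$ marks the range in which a covering number hypothesis reduces statistical inverse learning to the white noise inverse problem. In this range, questions about optimal rates and confidence sets may be settled in the Gaussian model. The range is exact for every separable Banach space that is not almost Hilbertian.

The results have some limits. For almost Hilbertian spaces we prove equivalence when $s<2$ and make no claim for $s\ge2$. The Markov kernels use $\nu$ and $\varphi$. If these are unknown, lower bounds still transfer, but the transferred procedures may not be available. Symmetry of the noise is used in Lemma 7, so skewed noise is not covered. Finally, Theorem 2 separates the models by one decision problem, and does not assert that their minimax rates of estimation differ.
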